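\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Sparsity and the Worst-Case Complexity of Sinkhorn--Knopp for Euclidean-regularised Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparsity and the Complexity of Euclidean Sinkhorn--Knopp}
\institute{}
\maketitle

\begin{abstract}
We determine the worst-case number of iterations that the Euclidean-regularised Sinkhorn--Knopp algorithm, started at zero and followed by standard rounding, needs to find an $\varepsilon$-optimal transport plan. For $n\times m$ costs in $[0,1]$ with $n,m\ge4$, small $\varepsilon$ and regularisation parameter $\gamma\le\varepsilon$, it is $\Theta(nm/(\gamma\varepsilon))$. This disproves the bound $\mathcal O((n+m)^{3/2}/\varepsilon^2)$ stated by Pasechnyuk, Persiianov, Dvurechensky and Gasnikov for $\gamma=\varepsilon/2$. On large pixel grids, with an $\ell_q$ distance or a power $p>1$ of the Euclidean distance as cost, the number is $\Theta(\sigma/(\gamma\varepsilon))$, where $\sigma$ is the largest possible support size of a regularised plan. We compute $\sigma$ up to constants. For planar images with $n$ pixels, its order is $n^2$ for the Manhattan distance, $n^{3/2}$ for the Euclidean distance and $n$ for its square. For these three costs, if $\varepsilon$ is at least the cost of moving by one pixel, a single pair of images is hard for all values of $\gamma$ at once.
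\end{abstract}

\section{Introduction}

Let $a\in\mathbb R^n_+$ and $b\in\mathbb R^m_+$ be probability vectors, and let $C\in\mathbb R_+^{n\times m}$ be a cost matrix. A transport plan is a matrix $X\ge0$ with $X\one=a$ and $X^\top\one=b$. The Optimal Transport problem asks for the least value $\OT$ of $\langle C,X\rangle$ over all plans, and a plan is $\varepsilon$-optimal if it costs at most $\OT+\varepsilon$. One way to find such a plan is to solve
\begin{equation}\label{eq:primal}
\min_{X\one=a,\ X^\top\one=b,\ X\ge0}\Big\{f(X)\equiv\langle C,X\rangle+\frac\gamma2\|X\|_2^2\Big\}
\end{equation}
with a small $\gamma>0$. Here and below, matrix norms are entrywise. The main attraction of \eqref{eq:primal} over entropy regularisation is that its solution can be sparse.

Pasechnyuk, Persiianov, Dvurechensky and Gasnikov \cite{source} gave complexity estimates for four algorithms applied to \eqref{eq:primal}. The basic one is the Euclidean Sinkhorn--Knopp algorithm, which maximises the dual function alternately in its two blocks of variables. Their Theorem~2 states that, for $\gamma=\varepsilon/2$,
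\begin{equation}\label{eq:claimed}
\mathcal O\big((n+m)^{3/2}\|C\|_\infty^2/\varepsilon^2\big)
\end{equation}
iterations followed by the rounding of \cite{awr} give an $\varepsilon$-optimal plan. The corresponding bound for entropy is only logarithmic in the dimension \cite{dgk}. We ask what the true dependence on the dimension is, and where it comes from.

\textbf{Contribution.} The answer is given by the number of non-zero entries in the plan. We compare two worst-case quantities:
\begin{itemize}
\item the \emph{density} $\sigma(C,\gamma)$ is the maximum, over $a$ and $b$, of the number of non-zero entries in the solution of \eqref{eq:primal};
\item the \emph{complexity} $K(C,\gamma,\varepsilon)$ is the supremum, over $a$ and $b$, of the first iteration at which Algorithm~\ref{alg:sk} (zero start, rounding of \cite{awr}) gives an $\varepsilon$-optimal plan.
\end{itemize}
For every cost in Table~\ref{tab}, we prove that $K$ has order $\sigma/(\gamma\varepsilon)$ when $\gamma\le\varepsilon$ are small and the grid is large, and we find the order of $\sigma$. The results hold on grids of any fixed dimension $d\ge2$; the table shows $d=2$.

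\begin{table}[ht]
\caption{Exact orders of the density, for $\gamma\le1$, and of the complexity, for $\gamma=\varepsilon/2$ and sufficiently small $\varepsilon$. The first row is Corollary~\ref{cor:general}, for $n,m\ge4$. The other rows are Theorems~\ref{thm:density} and~\ref{thm:main}, for a sufficiently large grid of $n$ pixels in the unit square. Constants depend on $p$ and $q$.}
\label{tab}
\centering
{\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|}
Cost & Density $\sigma$ & Iterations $K$\\\hline
worst $C$ with $\|C\|_\infty=1$ & $nm$ & $nm/\varepsilon^2$\\
$\|x-y\|_1$, $\|x-y\|_\infty$ & $n^2$ & $n^2/\varepsilon^2$\\
$\|x-y\|_q$, $1<q\le3$ & $n^{3/2}$ & $n^{3/2}/\varepsilon^2$\\
$\|x-y\|_q$, $3<q<\infty$ & $n^{3/2}+(n^{2q}\gamma)^{\frac1{q+1}}$ & $\big(n^{3/2}+(n^{2q}\varepsilon)^{\frac1{q+1}}\big)/\varepsilon^2$\\
$\|x-y\|_2^p$, $1<p\le2$ & $n$ & $n/\varepsilon^2$\\
$\|x-y\|_2^p$, $p>2$ & $n+(n^p\gamma)^{\frac2{p+2}}$ & $\big(n+(n^p\varepsilon)^{\frac2{p+2}}\big)/\varepsilon^2$\\\hline
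\end{tabular}}
\end{table}

These results have three consequences for \eqref{eq:claimed}.
\begin{enumerate}
\item The bound is false in general, already for images with the Manhattan cost. At $n^2$ operations per iteration, the factor $n^{7/2}$ in \cite[Table~1]{source} must be replaced by $n^4$.
\item For planar images with the Euclidean distance, which is the setting of the experiments in \cite{source}, the bound is true and cannot be improved. The reason is geometric: such a plan never has more than $\mathcal O(n^{3/2})$ non-zero entries. Among planar $\ell_q$ distances, the bound holds exactly when $1<q\le3$.
\item For images with the squared Euclidean distance, the bound can be improved by the factor $\sqrt n$, and by no more.
\end{enumerate}
For the three standard planar costs, tuning $\gamma$ to the instance does not change these orders, provided that $\varepsilon$ is at least the cost of moving by one pixel (Theorem~\ref{thm:tuning}).

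Section~\ref{sec:back} discusses earlier work and the ideas we borrow. Section~\ref{sec:theory} contains the proofs. Subsections~\ref{sec:upper} and~\ref{sec:lower} bound the complexity from above and below by the density, Subsection~\ref{sec:density} computes the density on grids, and Subsection~\ref{sec:tuning} treats the choice of $\gamma$. Section~\ref{sec:disc} describes the limits of the results.

\section{Background}\label{sec:back}

Alternating dual maximisation for \eqref{eq:primal} appears in \cite{blondel,lorenz}, and \cite{source} is the work closest to ours. Gonz\'alez-Sanz, Nutz and Riveros Valdevenito \cite{pl} prove linear convergence of the analogous method for $\chi^2$ regularisation. They assume that one marginal has a density bounded above and below, and their constants depend on the marginals. We know of no earlier lower bound for the Euclidean method that is polynomial in the dimension.

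Our upper bound follows the scheme developed for entropy in \cite{awr,dgk}, with the doubling argument of \cite{ghosal}. The change is to estimate the progress of a step through the size of its support. Our lower bound uses the non-expansiveness of the updates in the maximum norm, which is an instance of a principle of Crandall and Tartar \cite{ct} and is also used in \cite{pl}. Slowly drifting dual variables are familiar from price wars in the auction algorithm \cite{bertsekas} and from the entropic algorithm with weak regularisation \cite{wang}. Block matrices serve as hard instances for matrix scaling in \cite{he}. What we add is that \emph{any} regularised plan with many non-zero entries can be turned into a proportionally slow instance.

Quantitative sparsity has mainly been studied for continuous marginals and the squared Euclidean cost, under regularity assumptions on the marginals. Wiesel and Xu \cite{wx} bound the width of the support using Minty's parametrisation of monotone sets \cite{minty}, and sharp widths are obtained in \cite{ggk,gn}. The preprint \cite{volume} estimates the volume of the support under density bounds, working with the midpoints $(x+y)/2$. Our count also groups pairs by their midpoints, an idea that goes back to \cite{minty}. It needs no assumption on the marginals, which matters because those of the iterates are not under our control. It also covers distance costs, which are not strictly convex.

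\section{Theoretical guarantees and their tightness}\label{sec:theory}

\subsection{Common reasoning}

For $u\in\mathbb R^n$ and $v\in\mathbb R^m$, put
\begin{gather*}
S(u,v)_{ij}=u_i+v_j-c_{ij},\qquad X(u,v)=[S(u,v)]_+/\gamma,\\
\varphi(u,v)=\langle u,a\rangle+\langle v,b\rangle-\tfrac\gamma2\|X(u,v)\|_2^2 .
\end{gather*}
The multipliers of \cite{source} are $\lambda=-u$ and $\mu=-v$. A scalar added to a vector is added to each entry. The \emph{mass} of a non-negative matrix is the sum of its entries.

The function $\varphi$ is the dual of \eqref{eq:primal}. It is concave, with gradient $(a-X\one,\,b-X^\top\one)$ for $X=X(u,v)$. By quadratic programming duality it has a maximiser, at which $X(u,v)$ solves \eqref{eq:primal}. For arbitrary $u,v$, the matrix $X(u,v)$ minimises $f(X)-\langle u,X\one\rangle-\langle v,X^\top\one\rangle$ over $X\ge0$. Hence it minimises $f$ among the non-negative matrices with the same row and column sums.

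The row and column updates are
\begin{align*}
U(v)_i&=\max\Big\{t:\ \textstyle\sum_j[t+v_j-c_{ij}]_+\le\gamma a_i\Big\},\\
V(u)_j&=\max\Big\{t:\ \textstyle\sum_i[u_i+t-c_{ij}]_+\le\gamma b_j\Big\}.
\end{align*}
They agree with \cite[formula~(5)]{source}, including when $a_i=0$ or $b_j=0$. We have $X(U(v),v)\one=a$, so $U(v)$ maximises $\varphi(\cdot,v)$, and similarly for $V$.

\begin{algorithm}[ht]
\caption{Euclidean Sinkhorn--Knopp with rounding}\label{alg:sk}
\begin{algorithmic}[1]
\Require $a,b,C,\gamma$
\State $u^0=0$, $v^0=0$
\For{$k=1,2,\dots$}
\If{$k$ is odd}
\State $u^k=U(v^{k-1})$, $v^k=v^{k-1}$
\Else
\State $u^k=u^{k-1}$, $v^k=V(u^{k-1})$
\EndIf
\State $X_k=X(u^k,v^k)$, \quad $r_k=\|X_k\one-a\|_1+\|X_k^\top\one-b\|_1$
\State If stopped now, return the rounding $\widehat X_k$ of $X_k$
\EndFor
\end{algorithmic}
\end{algorithm}

The rounding \cite[Algorithm~2]{awr} of a matrix $X\ge0$ first scales each row whose sum exceeds $a_i$ down to sum $a_i$. It then does the same for the columns, obtaining $Y\le X$, and returns
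\[
\widehat X=Y+\tilde a\tilde b^\top/\|\tilde a\|_1,\qquad \tilde a=a-Y\one,\quad\tilde b=b-Y^\top\one,
\]
or $Y$ itself if $\tilde a=0$. By \cite[Lemma~7]{awr}, $\widehat X$ is a plan and
\begin{equation}\label{eq:round}
\|\widehat X-X\|_1\le2\big(\|X\one-a\|_1+\|X^\top\one-b\|_1\big).
\end{equation}

Write $\osc u=\max_iu_i-\min_iu_i$ and $R=\|C\|_\infty+\gamma$.

\begin{lemma}\label{lem:maps}
The maps $U$ and $V$ are non-expansive in $\|\cdot\|_\infty$. Moreover, $\osc U(v)\le R$ and $\osc V(u)\le R$ for all $u,v$.
\end{lemma}
\begin{proof}
The map $U$ reverses the entrywise order, and $U(v+t)=U(v)-t$. So $v-t\le v'\le v+t$ implies $U(v)-t\le U(v')\le U(v)+t$. Next, $U(v)_i$ lies in $\min_j(c_{ij}-v_j)+[0,\gamma a_i]$, and this minimum lies in $-\max_jv_j+[0,\|C\|_\infty]$. The same reasoning applies to $V$. \qed
\end{proof}

\begin{lemma}\label{lem:sigma}
The density $\sigma(C,\gamma)$ is the largest number of positive entries of $S=S(u,v)$ over all $u,v$ with $\sum_{i,j}[S_{ij}]_+\le\gamma$. In particular, it is non-decreasing in $\gamma$, and $\sigma(tC,\gamma)=\sigma(C,\gamma/t)$ for $t>0$.
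\end{lemma}
\begin{proof}
Every solution of \eqref{eq:primal} is a matrix $X(u,v)$ of mass one. Conversely, if $X(u,v)$ has mass at most one, add a constant to $u$ so that the mass becomes one. No positive entry is lost, and the new matrix solves \eqref{eq:primal} for its own marginals. \qed
\end{proof}

\subsection{The Sinkhorn--Knopp Algorithm: Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\sigma=\sigma(C,\gamma)$. For all $a,b$ and $k\ge2$,
\[
r_k\le\frac{12\,\sigma R}{\gamma k},\qquad \langle C,\widehat X_k\rangle-\OT\le\frac\gamma2+4\|C\|_\infty r_k .
\]
Hence, if $\gamma\le\varepsilon\le\|C\|_\infty$, then $\widehat X_k$ is $\varepsilon$-optimal for all $k\ge192\,\sigma\|C\|_\infty^2/(\gamma\varepsilon)$.
\end{theorem}
\begin{proof}
Let $k\ge1$ and $\Delta_k=\max\varphi-\varphi(u^k,v^k)$. Each $X_k$ has mass one, so it has at most $\sigma$ non-zero entries. Suppose that step $k+1$ updates $u$; the other case is symmetric. Denote the matrices before and after this step by $X,S$ and $X',S'$. Then $X^\top\one=b$ and $X'\one=a$.

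Since $\langle S',X'\rangle=\gamma\|X'\|_2^2$ and $S\le\gamma X$,
\[
\langle u^{k+1}-u^k,a\rangle=\langle S'-S,X'\rangle\ge\gamma\langle X'-X,X'\rangle .
\]
It follows that $\Delta_k-\Delta_{k+1}\ge\frac\gamma2\|X'-X\|_2^2$. Within one row all entries move in the same direction, so $\|X'-X\|_1=r_k$. The matrix $X'-X$ has at most $2\sigma$ non-zero entries. Using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:progress}
\Delta_k-\Delta_{k+1}\ge\frac{\gamma r_k^2}{4\sigma},\qquad r_{k+1}=\|(X'-X)^\top\one\|_1\le r_k .
\end{equation}

Applying $U$ and then $V$ to any maximiser of $\varphi$ gives a maximiser $(u^*,v^*)$ with $\osc u^*,\osc v^*\le R$. The entries of $a-X\one$ sum to zero. By concavity and Lemma~\ref{lem:maps},
\[
\Delta_k\le\langle a-X\one,u^*-u^k\rangle\le\tfrac12\osc(u^*-u^k)\,r_k\le Rr_k .
\]
Together with \eqref{eq:progress}, this gives $1/\Delta_{k+1}\ge1/\Delta_k+\gamma/(4\sigma R^2)$ while the gaps are positive. Thus $\Delta_{k+1}\le4\sigma R^2/(\gamma k)$. Summing \eqref{eq:progress} over the indices $k+1,\dots,2k$ yields $k\gamma r_{2k}^2/(4\sigma)\le\Delta_{k+1}$, that is, $r_{2k}\le4\sigma R/(\gamma k)$. The first claim follows because $r_k$ is non-increasing and $\lfloor k/2\rfloor\ge k/3$ for $k\ge2$.

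Round an optimal unregularised plan to the marginals of $X_k$, and call the result $Z$. Then $f(X_k)\le f(Z)$ and $\|Z\|_2\le1$. By \eqref{eq:round},
\[
\langle C,X_k\rangle\le\langle C,Z\rangle+\gamma/2\le\OT+2\|C\|_\infty r_k+\gamma/2 .
\]
Applying \eqref{eq:round} to $X_k$ proves the second claim. For the last one, use $R\le2\|C\|_\infty$. \qed
\end{proof}

\subsection{The Sinkhorn--Knopp Algorithm: Lower Bound}\label{sec:lower}

Our hard instances consist of distant blocks, some with a surplus of mass $\delta$ and others with a deficit. Mass cannot pass between the blocks until the dual variables have moved a fixed distance. If the imbalance of a block is shared among $s$ positive entries, they drift by only about $\gamma\delta/s$ per step.

\begin{definition}
Let $\rho,\delta>0$, and let $I$ and $J$ be the supports of $a$ and $b$. The instance $(C,a,b)$ is a \emph{$(\rho,\delta)$-trap} if there are partitions $I=I_1\cup\dots\cup I_5$ and $J=J_1\cup\dots\cup J_5$, possibly with $I_5=J_5=\emptyset$, that have the following properties.
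\begin{description}
\item[(T1)] Every column of $C$ has an entry at most $\rho$, and $c_{ij}\ge9\rho$ on $I_l\times J_{l'}$ for $l\ne l'$.
\item[(T2)] The differences $a(I_l)-b(J_l)$, $l=1,\dots,5$, equal $\delta,-\delta,\delta,-\delta,0$.
\item[(T3)] Split the indices $l$ into the \emph{groups} $\{1,2\}$, $\{3,4\}$, $\{5\}$. On $I\times J$, every cost joining different groups exceeds every cost inside a group by at least $\rho$.
\end{description}
The sets $I_l\times J_l$ are called \emph{blocks}.
\end{definition}

\begin{lemma}\label{lem:trap}
Consider a $(\rho,\delta)$-trap. Let $\bar u\in[0,2\rho]^I$, $\bar v\in[-2\rho,0]^J$ and $\omega>0$. Suppose that, within each block, the row and column sums of $X(\bar u,\bar v)$ are at most the corresponding entries of $a$ and $b$, and those of $X(\bar u+\omega,\bar v)$ are at least these entries. Then, for $1\le k\le\rho/\omega$,
\[
r_k\ge2\delta,\qquad\max\varphi-\varphi(u^k,v^k)\ge2\rho\delta,\qquad\langle C,\widehat X_k\rangle-\OT\ge\rho\delta .
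\]
\end{lemma}
\begin{proof}
\emph{Step 1: rows and columns of zero mass.} These take part in the updates, so we extend $\bar u,\bar v$ to them. Put $\tilde v=\bar v$ on $J$ and define, in this order,
\begin{align*}
\tilde v_j&=\min\Big\{0,\ \min_{i\in I}(c_{ij}-\bar u_i)\Big\},&&j\notin J,\\
\bar u_i&=\min_{1\le j\le m}(c_{ij}-\tilde v_j),&&i\notin I,\\
\bar v_j&=\min_{1\le i\le n}(c_{ij}-\bar u_i),&&j\notin J .
\end{align*}
Then $-2\rho\le\tilde v\le0$, $\bar u\ge0$ and $\tilde v\le\bar v$. By (T1), $\bar v\le\rho$, so $\|\bar v\|_\infty\le2\rho$.

The matrix $\bar S=S(\bar u,\bar v)$ is non-positive outside $I\times J$ by construction, and it is negative between different blocks by (T1). Every column outside $J$ contains a zero of $\bar S$. So does every row outside $I$: if $j$ attains the minimum defining $\bar u_i$, then $0\ge\bar S_{ij}\ge\bar u_i+\tilde v_j-c_{ij}=0$. Hence $U(\bar v)_i=\bar u_i$ for $i\notin I$, and $V(\bar u)_j=\bar v_j$ for $j\notin J$.

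For $i\in I$, the function $t\mapsto\sum_j[t+\bar v_j-c_{ij}]_+$ is at most $\gamma a_i$ at $\bar u_i$ and at least $\gamma a_i>0$ at $\bar u_i+\omega$. It is strictly increasing where it is positive. The columns behave in the same way, and so
\[
\|U(\bar v)-\bar u\|_\infty\le\omega,\qquad\|V(\bar u)-\bar v\|_\infty\le\omega .
\]

\emph{Step 2: the blocks stay disconnected.} We start from $v^0=0$. By Lemma~\ref{lem:maps} and induction, $\|u^k-\bar u\|_\infty$ and $\|v^k-\bar v\|_\infty$ are at most $2\rho+k\omega\le3\rho$. Therefore
\begin{equation}\label{eq:apart}
S(u^k,v^k)\le2\rho+6\rho-9\rho=-\rho\quad\text{on }I_l\times J_{l'},\ l\ne l'.
\end{equation}

\emph{Step 3: residual and dual gap.} For odd $k$ we have $X_k\one=a$. By \eqref{eq:apart}, the columns in $J_l$ then receive at most $a(I_l)=b(J_l)-\delta$ for $l=2,4$. For even $k$, the rows in $I_l$ send at most $b(J_l)=a(I_l)-\delta$ for $l=1,3$. In both cases $r_k\ge2\delta$.

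Lower the entries of $u^k$ outside $I$ and of $v^k$ outside $J$ until $S\le-\rho$ outside $I\times J$. This does not decrease $\varphi$. Now add $\rho$ to $u$ on $I_1\cup I_3$ and subtract $\rho$ from $v$ on $J_1\cup J_3$. By \eqref{eq:apart}, this shift leaves $X(u,v)$ unchanged, and it increases $\varphi$ by $2\rho\delta$.

\emph{Step 4: rounding.} Let $Y,\tilde a,\tilde b$ be produced by the rounding of $X_k$. Since $Y\le X_k$ and its marginals are at most $a$ and $b$, it vanishes outside the blocks. Let $\tilde a_g,\tilde b_g$ be the parts of $\tilde a,\tilde b$ in the group $g=1,2,3$. By (T2) they have a common sum $\alpha_g$. Also $\alpha_1\ge a(I_1)-b(J_1)=\delta$, and likewise $\alpha_2\ge\delta$. With $\alpha=\sum_g\alpha_g$, compare the plans
\[
\widehat X_k=Y+\frac{\tilde a\tilde b^\top}\alpha\qquad\text{and}\qquad Z=Y+\sum_{g:\,\alpha_g>0}\frac{\tilde a_g\tilde b_g^\top}{\alpha_g}.
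\]
Inside the groups $Z\ge\widehat X_k$, and between them $Z=0$. The mass of $\widehat X_k$ between groups is at least $2\alpha_1(\alpha-\alpha_1)/\alpha\ge\delta$. Now (T3) gives $\langle C,\widehat X_k-Z\rangle\ge\rho\delta$. \qed
\end{proof}

The next result is a converse of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Suppose that $C$ has four submatrices $I_l\times J_l$, with disjoint rows and disjoint columns, that satisfy \textup{(T1)} and \textup{(T3)}. Suppose that each of them equals the same matrix $C_0$ with entries in $[0,\rho]$. If $\gamma\le\rho$ and $0<\varepsilon<\rho/20$, there are $a,b$ such that
\[
r_k\ge4\varepsilon/\rho,\qquad\max\varphi-\varphi(u^k,v^k)\ge4\varepsilon,\qquad\langle C,\widehat X_k\rangle-\OT\ge2\varepsilon
\]
for all $1\le k\le\rho^2\sigma(C_0,\gamma/5)/(2\gamma\varepsilon)$.
\end{theorem}
\begin{proof}
Put $\delta=2\varepsilon/\rho<1/10$ and $s=\sigma(C_0,\gamma/5)$. We first work with the cost $C_0$. By Lemma~\ref{lem:sigma}, there are $\bar u,\bar v$ such that $X(\bar u,\bar v)$ has $s$ positive entries and mass at most $1/5$.

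If a row of $S(\bar u,\bar v)$ is entirely negative, raise $\bar u_i$ until its maximum is zero. Then do the same for the columns. This does not change $X(\bar u,\bar v)$. Next, add a positive constant to $\bar u$ so that $P^-=X(\bar u,\bar v)$ has mass $1/4-\delta/2>1/5$. Every row and column of $S(\bar u,\bar v)$ now has its maximum in $(0,\gamma]\subseteq(0,\rho]$.

Shift $\bar u$ and $\bar v$ in opposite directions so that $\max_j\bar v_j=0$. Then $\max_j(\bar v_j-c_{ij})\in[-\rho,0]$, which gives $\bar u_i\in[0,2\rho]$. Each column has a positive entry, so $\bar v_j\in[-2\rho,0]$.

Choose $\omega>0$ so that $P^+=X(\bar u+\omega,\bar v)$ has mass $1/4+\delta/2$. At least $s$ entries grow by $\omega/\gamma$, hence $\omega\le\gamma\delta/s$. Define
\[
(a,b)=\begin{cases}\big(P^+\one,\ (P^-)^\top\one\big)&\text{on blocks 1 and 3},\\ \big(P^-\one,\ (P^+)^\top\one\big)&\text{on blocks 2 and 4},\end{cases}
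\]
and set all other entries to zero. These are probability vectors, and they give a $(\rho,\delta)$-trap. Since $P^-\le P^+$, four copies of $(\bar u,\bar v)$ satisfy the assumption of Lemma~\ref{lem:trap}. Finally, $\rho/\omega\ge\rho^2s/(2\gamma\varepsilon)$. \qed
\end{proof}

\begin{corollary}\label{cor:general}
Let $n,m\ge4$ and $0<\gamma\le\varepsilon<1/200$. The maximum of $K(C,\gamma,\varepsilon)$ over $C\in\mathbb R_+^{n\times m}$ with $\|C\|_\infty=1$ is $\Theta(nm/(\gamma\varepsilon))$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\sigma\le nm$. For the lower bound, take $\rho=1/10$ and four zero blocks of size $\lfloor n/4\rfloor\times\lfloor m/4\rfloor$. Let the cost between two blocks be $9/10$ within a group and $1$ between groups. Fill any remaining rows and columns with zeros. The density of a zero matrix is its number of entries, so Theorem~\ref{thm:lower} gives
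\[
K(C,\gamma,\varepsilon)>\frac{\lfloor n/4\rfloor\lfloor m/4\rfloor}{200\,\gamma\varepsilon},
\]
as required. \qed
\end{proof}

For $n=m$ and $\gamma=\varepsilon/2$, this contradicts \eqref{eq:claimed}. The missing factor $\sqrt n$ can be located. The proof of \cite[Theorem~1]{source} counts the iterations until the residual is small in the $\ell_2$-norm, whereas the stopping test and the rounding need it to be small in the $\ell_1$-norm.

We now turn to images. Let $G_N=\{1/N,2/N,\dots,1\}^d$ be the grid of $n=N^d$ pixels. Let $C_N=(h(y-x))_{x,y\in G_N}$, where $h=\|\cdot\|^p$ for a norm on $\mathbb R^d$ and $p\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$ and $h$.

\begin{corollary}\label{cor:grid}
For every such $h$ there are $\theta,\varepsilon_0>0$ such that, for $N\ge1/\theta$ and $0<\gamma\le\varepsilon\le\varepsilon_0$,
\[
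\frac{\sigma(C_{\lfloor\theta N\rfloor},\gamma)}{\gamma\varepsilon}\lesssim K(C_N,\gamma,\varepsilon)\lesssim\frac{\sigma(C_N,\gamma)}{\gamma\varepsilon}.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $L=\lfloor\theta N\rfloor$, and let $\rho$ be the maximum of $h$ on $[-\theta,\theta]^d$. Translate the cube $\{1/N,\dots,L/N\}^d$ along the first axis by the multiples of $1/N$ nearest to $0$, $0.1$, $0.8$ and $0.9$. Take these translates as $I_l=J_l$.

As $\theta\to0$ we have $\rho\to0$. Uniformly in $N\ge1/\theta$, the costs between two cubes of one group tend to $h(0.1,0,\dots,0)$, and the least cost between the groups tends to $h(0.7,0,\dots,0)$. The diagonal of $C_N$ is zero. Hence (T1) and (T3) hold for a small fixed $\theta$, which we also choose to satisfy $\theta^p\le1/5$. Each block equals $C_0=(L/N)^pC_L$, and Lemma~\ref{lem:sigma} gives $\sigma(C_0,\gamma/5)\ge\sigma(C_L,\gamma)$. Apply Theorem~\ref{thm:lower} with $\varepsilon_0<\rho/20$. \qed
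\end{proof}

\subsection{Density of Plans on Pixel Grids}\label{sec:density}

\begin{theorem}\label{thm:density}
Let $d\ge2$, $N\ge2$ and $0<\gamma\le1$. Then
\[
\sigma(C_N,\gamma)\asymp
\begin{cases}
n^2,&h=\|\cdot\|_1\text{ or }\|\cdot\|_\infty,\\[2pt]
n^{1+1/d}+n^2(\gamma/n^2)^{\frac{d-1}{d-1+q}},\quad&h=\|\cdot\|_q,\ 1<q<\infty,\\[2pt]
n+n^2(\gamma/n^2)^{\frac d{d+p}},&h=\|\cdot\|_2^p,\ 1<p<\infty .
\end{cases}
\]
\end{theorem}

For the upper bounds, we exchange the destinations of two pairs that have a common midpoint. The saving in cost is a second difference of $h$, and some entry of $S$ must be at least half as large as this saving. Put $\Omega=N^{-1}\mathbb Z^d\cap[-1,1]^d$ and
\begin{gather*}
D(w,e)=h(w+e)+h(w-e)-2h(w)\ge0,\\
M(t)=\max_{w\in\Omega}\#\{e\in\Omega:\ D(w,e)\le t\}.
\end{gather*}

\begin{lemma}\label{lem:mid}
Let $S=S(u,v)$ for the cost $C_N$ and arbitrary $u,v$. Then the set $E=\{(x,y):S_{xy}>0\}$ satisfies
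\[
|E|^2\le2^{d+1}n\sum_{(x,y)\in E}M(2S_{xy}).
\]
\end{lemma}
\begin{proof}
The sum of two pixels takes at most $2^dn$ values. By the Cauchy--Schwarz inequality, there are at least $|E|^2/(2^dn)$ ordered couples $((x,y'),(x',y))\in E^2$ with $x+y'=x'+y$. For such a couple, put $w=y-x=y'-x'$ and $e=x'-x=y'-y$. Both vectors lie in $\Omega$, and $y'-x=w+e$, $y-x'=w-e$. The dual variables cancel in the identity
\[
S_{xy}+S_{x'y'}=S_{xy'}+S_{x'y}+D(w,e),
\]
whose right-hand side exceeds $D(w,e)$.

Reversing a couple exchanges $(x,y)$ with $(x',y')$. So at least half of the couples have $S_{xy}\ge S_{x'y'}$. For these, $2S_{xy}>D(w,e)\ge0$, and in particular $(x,y)\in E$. A couple is determined by $(x,y)$ and $e$. Given $(x,y)$, there are at most $M(2S_{xy})$ choices of $e$. \qed
\end{proof}

To treat the last two families together, set $(j,\kappa)=(1,q)$ for $h=\|\cdot\|_q$ and $(j,\kappa)=(0,p)$ for $h=\|\cdot\|_2^p$, where $1<\kappa<\infty$. Let $\nu=\max\{\kappa,2\}$ and $\beta=(d-j)/\nu$.

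\begin{lemma}\label{lem:count}
For these costs, $M(t)\lesssim N^j+nt^\beta$ for all $t\ge0$.
\end{lemma}
\begin{proof}
First let $h=\|\cdot\|_2^p$. If $p\ge2$, convexity of $t^{p/2}$ and the parallelogram law give
\[
\tfrac12\big(h(w+e)+h(w-e)\big)\ge\big(\|w\|_2^2+\|e\|_2^2\big)^{p/2}\ge h(w)+\|e\|_2^p .
\]
If $1<p<2$, then $h$ is continuously differentiable, and its Hessian at $w\ne0$ is at least $p(p-1)\|w\|_2^{p-2}$ times the identity. So $h$ is strongly convex on $[-2,2]^d$. In both cases $D(w,e)\gtrsim\|e\|_2^\nu$, and therefore $M(t)\lesssim(1+Nt^{1/\nu})^d\lesssim1+nt^\beta$.

Now let $h=\|\cdot\|_q$. We use the uniform convexity of $\ell_q$ \cite{clarkson,hanner}: all unit vectors $\xi,\eta$ satisfy
\[
2-\|\xi+\eta\|_q\gtrsim\|\xi-\eta\|_q^\nu .
\]
Write $w+e=A\xi$ and $w-e=B\eta$, with unit vectors $\xi,\eta$ and $A,B\ge0$. Replacing $e$ by $-e$ if needed, assume $A\ge B$. If $B=0$, then $e\in\mathbb Rw$. Otherwise, the identity $2w=B(\xi+\eta)+(A-B)\xi$ gives
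\[
D(w,e)\ge B\big(2-\|\xi+\eta\|_q\big)\gtrsim B\|\xi-\eta\|_q^\nu .
\]
On the other hand,
\[
\Big\|e-\frac{A-B}{A+B}\,w\Big\|_q=\frac{AB}{A+B}\|\xi-\eta\|_q\le B\|\xi-\eta\|_q .
\]
Since $B\lesssim1$, the condition $D(w,e)\le t$ places $e$ within distance $\mathcal O(t^{1/\nu})$ of $\mathbb Rw$.

Take a line containing $\mathbb Rw$, and a coordinate in which its direction vector is largest in absolute value. This coordinate of $e$ has $2N+1$ possible values. For each of them, every other coordinate is confined to an interval of length $\mathcal O(t^{1/\nu})$. Hence $M(t)\lesssim N(1+Nt^{1/\nu})^{d-1}\lesssim N+nt^\beta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:density}]
\emph{Upper bounds.} The bound $n^2$ is trivial. In the other cases, take $S$ as in Lemma~\ref{lem:sigma}, with a set $E$ of $s$ positive entries and $\sum_ES_{xy}\le\gamma$. Lemmas~\ref{lem:mid} and~\ref{lem:count} give
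\[
s^2\lesssim nN^js+n^2\sum_{(x,y)\in E}S_{xy}^\beta .
\]
If $\beta\ge1$, the last sum is at most $\gamma^\beta\le1$, so $s\lesssim nN^j$. If $\beta<1$, the sum is at most $s^{1-\beta}\gamma^\beta$ by concavity, so
\[
s\lesssim nN^j+n^2(\gamma/n^2)^{\beta/(1+\beta)} .
\]
For $\kappa\ge2$ this is the stated bound. For $\kappa<2$, the case $\beta<1$ occurs only when $d=2$ and $j=1$. The second term is then at most $n^{4/3}$, and the first term $n^{3/2}$ absorbs it.

\emph{Lower bounds.} Suppose that $S(u,v)\le0$ everywhere and that at least $s\ge1$ entries are at least $-\gamma/s$. We claim that $\sigma\ge s$. Let $-\tau$ be the $s$-th largest entry. After $\tau$ is added to $u$, the positive entries sum to at most $(s-1)\tau<\gamma$. Adding slightly more makes $s$ entries positive and keeps the sum below $\gamma$. The claim follows from Lemma~\ref{lem:sigma}.

We apply this with $u_x=-\langle g,x\rangle$ and $v_y=\langle g,y\rangle$. Then $S_{xy}=\langle g,w\rangle-h(w)$, where $w=y-x$. Each choice of $g$ below makes $S\le0$.

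For $\ell_1$, take $g=\one$. Then $S$ vanishes on the pairs with $w\ge0$, of which there are at least $2^{-d}n^2$. For $\ell_\infty$, take $g=(1,0,\dots,0)$. Then $S$ vanishes when $w_1=\|w\|_\infty$, which by symmetry holds for at least $n^2/(2d)$ pairs.

For the other costs, let $0\le t\le1/2$. For $\ell_q$, take $g=(1,0,\dots,0)$ and the pairs with $w_1\ge1/2$ and $|w_2|,\dots,|w_d|\le t$. On these pairs, $\|w\|_q-w_1\le(d-1)t^q/(qw_1^{q-1})$ by concavity of the $q$-th root. For $\|\cdot\|_2^p$, take $g=0$ and the pairs with $\|w\|_\infty\le t$. In both cases $-S\lesssim t^\kappa$ on the chosen pairs. Counting coordinate by coordinate, their number is at least a constant times
\[
N^{2j}\big(N(1+Nt)\big)^{d-j}\ge nN^j+n^2t^{d-j}.
\]
The choice $t=0$ gives $\sigma\gtrsim nN^j$. For $t=\frac12(\gamma/n^2)^{1/(d-j+\kappa)}$ we have $n^2t^{d-j}\cdot t^\kappa\le\gamma$. The claim then gives $\sigma\ge\lfloor c\,n^2t^{d-j}\rfloor$ for a small constant $c>0$. These two estimates together prove the lower bound. \qed
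\end{proof}

Replacing $N$ by $\lfloor\theta N\rfloor\ge2$ changes the expressions in Theorem~\ref{thm:density} only by constant factors. Corollary~\ref{cor:grid} therefore gives the following result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $h$ be one of the costs in Theorem~\ref{thm:density}. There are $N_0$ and $\varepsilon_0>0$, depending only on $d$ and $h$, such that for $N\ge N_0$ and $0<\gamma\le\varepsilon\le\varepsilon_0$,
\[
K(C_N,\gamma,\varepsilon)\asymp\frac{\sigma(C_N,\gamma)}{\gamma\varepsilon}.
\]
\end{theorem}

\subsection{Choice of the Regularisation Parameter}\label{sec:tuning}

If all entries of $a$ are small, then so is $\|X\|_2^2$, and a value of $\gamma$ much larger than $\varepsilon$ is admissible. One might hope to avoid the lower bounds by choosing $\gamma$ after seeing the data. Two heavy pixels are enough to prevent this.

\begin{theorem}\label{thm:tuning}
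Let $d=2$, and let $(h,p,\Sigma)$ be one of
\[
(\|\cdot\|_1,\ 1,\ n^2),\qquad(\|\cdot\|_2,\ 1,\ n^{3/2}),\qquad(\|\cdot\|_2^2,\ 2,\ n).
\]
There are constants $c,\varepsilon_0>0$ with the following property. Whenever $N^{-p}\le\varepsilon\le\varepsilon_0$, there are probability vectors $a,b$ on $G_N$ such that, for every $\gamma>0$ and every $1\le k\le c\,\Sigma/\varepsilon^2$, the plan $\widehat X_k$ is not $\varepsilon$-optimal.
\end{theorem}
\begin{proof}
\emph{The blocks.} The reflection $\pi(x_1,x_2)=(1+1/N-x_1,\,x_2)$ preserves the grid and the cost. Let $Q_1$ and $Q_2$ be squares with $\lfloor\theta N\rfloor$ pixels per side, whose lower left corners are the pixels nearest to $(0.3,0.1)$ and $(0.35,0.1)$. Put $Q_3=\pi Q_1$ and $Q_4=\pi Q_2$.

Let $Q_5=\{z,z'\}$, where $z'=\pi z$ and both pixels lie in the row nearest to height $0.9$. Their distance is $l/N$, where we take for $l$ the least integer of the parity of $N+1$ with $(l/N)^p\ge16\varepsilon$. Since $N(16\varepsilon)^{1/p}\ge1$, we have $l\le3N(16\varepsilon)^{1/p}$. So their mutual cost $c_5$ satisfies
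\[
16\varepsilon\le c_5\le144\varepsilon .
\]

Let $\rho$ be the maximum of $h$ on $[-\theta,\theta]^2$. We fix a small $\theta$ and then a small $\varepsilon_0$, which also forces $N$ to be large. Distances between the two squares of a group are close to $0.05$. Those between the first two groups are close to $[0.3,0.4]$, and those from $Q_5$ to the squares exceed $0.7$. Hence $I_l=J_l=Q_l$ satisfy (T1) and (T3), and $c_5\le\rho$. Moreover, the least cost $c_*$ between $Q_5$ and the squares exceeds both $c_5$ and every cost among the squares.

\emph{The marginals.} For the three costs, take $g=(1,1)$, $g=(1,0)$ and $g=0$, respectively. Let $E$ be the set of pairs in $Q_1\times Q_1$ with $h(y-x)=\langle g,y-x\rangle$. It contains the diagonal, and $|E|\gtrsim\Sigma\ge N^2$. All other pairs in $Q_1\times Q_1$ satisfy
\begin{equation}\label{eq:margin}
h(w)-\langle g,w\rangle\ge1/(3N^2),\qquad w=y-x .
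\end{equation}
The only non-obvious case is the Euclidean distance with $w_2\ne0$. There it follows from $\|w\|_2-|w_1|=w_2^2/(\|w\|_2+|w_1|)$.

Let $P$ be the uniform distribution on $E$, and let $\delta=2\varepsilon/\rho$, which is less than $1/4$ for small $\varepsilon_0$. On $Q_1$, put
\[
a=(1/8+\delta/2)P\one,\qquad b=(1/8-\delta/2)P^\top\one .
\]
On $Q_2$, use the translated formulas with $-\delta$ in place of $\delta$. Extend $a$ and $b$ to $Q_3,Q_4$ by reflection. Give each of $z,z'$ mass $1/4$ in both vectors, and give all remaining pixels mass zero. This is a $\pi$-invariant $(\rho,\delta)$-trap that does not depend on $\gamma$.

\emph{The case $\gamma\le8c_5$.} Put $\tau=\gamma(1/8-\delta/2)/|E|$ and $\omega=\gamma\delta/|E|$. For small $\varepsilon_0$ we have $\gamma\le\rho$ and $\tau\le1/(3N^2)$. On $Q_1$, set
\[
\bar v_y=\langle g,y\rangle-\max_{y'\in Q_1}\langle g,y'\rangle\in[-\rho,0],\qquad\bar u_x=\tau-\bar v_x\in[0,2\rho].
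\]
By \eqref{eq:margin}, on this block $X(\bar u,\bar v)=(1/8-\delta/2)P$ and $X(\bar u+\omega,\bar v)\ge(1/8+\delta/2)P$. Transfer $\bar u,\bar v$ to the other squares by translation and reflection. On $Q_5$, take $\bar v=0$ and $\bar u=t$, where $t\in[0,\gamma/4]$ solves $t+[t-c_5]_+=\gamma/4$. By Lemma~\ref{lem:trap}, the error of $\widehat X_k$ is at least $2\varepsilon$ for all $k\le\rho/\omega$. Since $\gamma\le1152\varepsilon$, we have $\rho/\omega\gtrsim\Sigma/\varepsilon^2$.

\emph{The case $\gamma>8c_5$.} Here no iterate at all is $\varepsilon$-optimal. The iterates and all stages of the rounding are $\pi$-invariant. In particular $v^k_z=v^k_{z'}$, so $(X_k)_{zz}-(X_k)_{zz'}\le c_5/\gamma<1/8$. Rounding multiplies these two entries by the same factor in $[0,1]$ and adds the same amount to both. Hence $\widehat X=\widehat X_k$ satisfies $\widehat X_{zz}-\widehat X_{zz'}\le1/8$.

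Let $\eta$ be the mass that $\widehat X$ sends from $Q_5$ to the squares. The same mass is sent in the opposite direction. By symmetry $\widehat X_{zz}+\widehat X_{zz'}=1/4-\eta/2$, and so
\[
\widehat X_{zz'}+\widehat X_{z'z}=2\widehat X_{zz'}\ge1/8-\eta/2 .
\]
Form another plan as follows. Keep the shipments of $\widehat X$ among the squares, leave the mass of $z$ and $z'$ in place, and match the remaining mass $\eta$ arbitrarily among the squares. This lowers the cost by at least
\[
c_5(1/8-\eta/2)+2\eta c_*-\eta c_*\ge c_5/8\ge2\varepsilon,
\]
which completes the proof. \qed
\end{proof}

Deleting the rows and columns of zero mass in advance does not help either. Each trap constructed above remains a trap after the deletion, and the symmetry used in the last proof is preserved.

\section{Discussion}\label{sec:disc}

For the costs in Theorem~\ref{thm:main}, the worst-case density of Euclidean-regularised plans and the worst-case number of Sinkhorn--Knopp iterations agree up to the factor $1/(\gamma\varepsilon)$ and constants. Even for the squared distance, the number of iterations is linear in $n$, against a logarithmic bound for entropy. This is consistent with the slowdown observed on MNIST in \cite{source}, although our instances are constructed and say nothing about typical images.

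The lower bounds on the cost of the plan concern the rounding of \cite{awr}. The bounds on the residual and on the dual gap in Theorem~\ref{thm:lower} do not involve rounding. All of them assume a zero start and a value of $\gamma$ that stays fixed during the run. We do not treat schedules that vary $\gamma$, or the three accelerated algorithms of \cite{source}. It would be interesting to know whether an accelerated variant can reach $\mathcal O(\sqrt\sigma/\varepsilon)$ iterations, which would mean $\mathcal O(n^{3/4}/\varepsilon)$ for planar images with the Euclidean distance.

\end{document}
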